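\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}\,}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ii}{\mathcal{I}}
\newcommand{\ef}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Optimal random inputs for the identification of nonnegative moving averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the choice of the distribution of an i.i.d.\ input when a nonnegative moving average of order $q$, observed with multiplicative noise, is fitted by minimizing Csisz\'ar's I-divergence. Accuracy is measured by the D-efficiency relative to impulse experiments, which are optimal. For every system, the on--off input is best among those with a given mean and variance. A sharp majorization inequality for the Hessian then gives, for each $q$, the unique i.i.d.\ design that is best in the worst case: a long on--off record with duty cycle $2/(1+\sqrt{1+4q^2})$. Its efficiency exceeds $1/e$ for all systems, and in large samples it makes the alternating minimization algorithm contract globally by a factor independent of the system and of $q$. As $q\to\infty$, no long i.i.d.\ record has efficiency above $0.4072\ldots+o(1)$ for any system. In the same limit, the single duty cycle $1.110\ldots/(q+1)$ attains $99.4\%$ of the efficiency of the best i.i.d.\ input tailored to the system, and this fraction is optimal.

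\medskip\noindent
{\small\textsl{AMS subject classification:} 62K05, 62B10, 15A42, 93B30, 93E12}
\end{abstract}

\section{Introduction}

In this paper we ask which random input should be used to identify a nonnegative moving average of order $q$. Finesso and Spreij~\cite{fs2019}, continuing~\cite{fs2015}, estimate the impulse response $h$ by minimizing an I-divergence. For i.i.d.\ inputs and multiplicative noise they show that the estimator is asymptotically normal when the number $m$ of experiments, the time horizon $N$, or both tend to infinity. The limiting covariance is left unspecified, and their simulations use uniformly distributed inputs. We determine how small this covariance can be made by the choice of the input distribution, how much is lost by not knowing $h$ when making that choice, and how the choice affects the speed of their algorithm.

The problem differs from the usual input design for linear systems, see~\cite{gp1977}. With additive noise of constant variance, the covariance of the least squares estimator of a moving average does not involve $h$, and it depends on the input only through second moments. Here it depends on the whole input distribution and on the ratios of the components of $h$, which are unrestricted. Our bounds nevertheless hold for all $h$, and they are sharp. The efficiency of any fixed distribution on a long record is $O(1/q)$. The best distribution has two values, one of them zero, and for large $q$ its efficiency lies between $1/e=0.3678\ldots$ and $0.4072\ldots+o(1)$, whatever the system.

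The closest work known to us concerns coded apertures, where the best open fraction of a mask under photon noise is a classical topic, see~\cite{skinner2008}. Yedidia, Thrampoulidis and Wornell~\cite{ytw2018} compare Bernoulli and uniform random masks, and find that sparse masks are preferable when shot noise dominates. In their model the noise variance is the same for all observations and depends on the mask only through its mean. The variation of the noise level between observations, which drives the results below, is therefore absent. On the algorithmic side, recent convergence rates for I-divergence minimization, such as those in~\cite{cdfs2026,mbm2026}, take the data matrix as given. We are not aware of earlier results on optimal inputs for the estimator of~\cite{fs2019}.

Our reduction to two-valued inputs applies a classical extremal property of moment spaces~\cite{ks1966}, in the manner of the complete class theorems of Yang~\cite{yang2010} and of Dette and Melas~\cite{dm2011}. The main step is the control of all systems at once. It rests on an inequality that bounds sums of eigenvalues by hitting probabilities of a random set, which we prove with determinantal measures~\cite{lyons2003}.

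The paper is organized as follows. Section~\ref{sec:problem} identifies the covariance and states the design problem. Section~\ref{sec:hessian} contains two inequalities for the Hessian of the limit criterion, which are applied to the algorithm in Section~\ref{sec:alg}. The main results, Theorems~\ref{thm:maximin}, \ref{thm:upper} and~\ref{thm:universal}, are in Section~\ref{sec:stats}. Section~\ref{sec:num} gives numerical values.

\section{Problem statement and preliminary results}\label{sec:problem}

Fix $q\geq1$ and put $n=q+1$. The data are nonnegative inputs $U_{ij}$ and outputs $Y_{ij}$, for $0\le i\le N$ and $1\le j\le m$, with $N\ge q$. We index the $L=(N+1)m$ observations by $\iota=(i,j)$ and introduce the regressors
\[
x_\iota=(U_{ij},U_{i-1,j},\ldots,U_{i-q,j})^\top,
\]
where inputs at negative times are zero. Components of vectors are numbered $0,\ldots,q$. With $\ii(y\|z)=y\log(y/z)-y+z$, the estimator $\hat h$ is any minimizer over $g\in\rr^n_+$ of the convex function
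\[
F(g)=\sum_\iota\ii(Y_\iota\|g^\top x_\iota).
\]
We use the conventions $0/0=0$ and $0\log0=0$, and write $\preceq$ for the positive semidefinite order. The following assumption is in force throughout.

\begin{assumption}
One has $Y_\iota=(h^\top x_\iota)\delta_\iota$, where all components of $h$ are strictly positive. The $\delta_\iota$ are nonnegative, i.i.d.\ and independent of the inputs, with mean $1$ and variance $\sigma^2\in(0,\infty)$.
\end{assumption}

Observations with $x_\iota=0$ do not contribute to $F$. In order to compare random and deterministic inputs we use a condition that covers both.

\begin{cond}\label{cond:lln}
There is a random vector $x\in\rr^n_+$, with $B=\ee xx^\top$ finite and nonsingular, such that $L^{-1}\sum_\iota\phi(x_\iota)\to\ee\phi(x)$ in probability as $L\to\infty$, for every measurable $\phi$ for which $\phi(z)/(1+|z|^2)$ is bounded.
\end{cond}

Define
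\[
H=\diag(h),\qquad A=\ee\frac{xx^\top}{h^\top x},\qquad V=H^{-1}A^{-1}BA^{-1}H^{-1}.
\]
The matrix $A$ is invertible, since it has the same kernel as $B$. The next proposition is the sandwich formula of pseudo-likelihood theory~\cite{gmt1984}. The convexity argument in~\cite{fs2019} assumes an almost surely positive input, which ours will not be, so we include a proof along the lines of~\cite{pollard1991}.

\begin{proposition}\label{prop:clt}
Under Condition~\ref{cond:lln}, $\sqrt L\,H^{-1}(\hat h-h)$ converges in distribution to a centered normal vector with covariance $\sigma^2V$. Moreover $L^{-1}\nabla^2F(\hat h)\to A$ in probability.
\end{proposition}

\begin{proof}
Put $S_\iota=h^\top x_\iota$ and
\[
Z_L=L^{-1/2}\sum_\iota(\delta_\iota-1)x_\iota,\qquad
A_L=L^{-1}\sum_\iota\delta_\iota\frac{x_\iota x_\iota^\top}{S_\iota}.
\]
The entries of $x_\iota x_\iota^\top/S_\iota$ are at most $|x_\iota|/\min_kh_k$. Hence Condition~\ref{cond:lln} and Chebyshev's inequality, conditionally on the inputs, give $A_L\to A$ in probability. Taking $\phi(z)=|z|^2\one\{|z|>c\}$ with $c$ large shows that $\max_\iota|x_\iota|^2/L\to0$ in probability. By Lindeberg's theorem, again conditionally, $Z_L$ is asymptotically normal with covariance $\sigma^2B$.

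Let $g=h+H\eta/\sqrt L$. Then $g^\top x_\iota=S_\iota(1+t_\iota)$ with $|t_\iota|\le|\eta|/\sqrt L$. Uniformly for bounded $\eta$,
\[
F(g)-F(h)=\sum_\iota S_\iota\bigl(t_\iota-\delta_\iota\log(1+t_\iota)\bigr)
=-\eta^\top HZ_L+\tfrac12\eta^\top HAH\eta+o_P(1),
\]
because the cubic remainder is $O(L^{-3/2}\sum_\iota Y_\iota)$. The quadratic on the right is minimal at $\eta_L=H^{-1}A^{-1}Z_L$, a tight sequence. For any $\varepsilon>0$, with probability tending to one, $F$ is therefore larger on the whole sphere $|\eta-\eta_L|=\varepsilon$ than at its center. By convexity all minimizers then lie inside the sphere, which proves the first assertion. The second follows from $\nabla^2F(\hat h)=\sum_\iota Y_\iota x_\iota x_\iota^\top/(\hat h^\top x_\iota)^2$, since $\hat h^\top x_\iota/S_\iota\to1$ in probability, uniformly over the nonzero $x_\iota$.
\end{proof}

We call $\ef=n(\det V)^{-1/n}$ the \emph{efficiency} of the input. It does not change when the input is multiplied by a positive constant.

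\begin{lemma}
One always has $\ef\le1$. Equality holds for impulse experiments, that is, for $N=q$, $U_{ij}=\one\{i=0\}$ and $m\to\infty$.
\end{lemma}

\begin{proof}
The vector $\pi=Hx/(h^\top x)$ is a probability vector or zero, and $\ee\pi x^\top=HA$. Taking a Schur complement in the second moment matrix of $(\pi,x)$ gives $V^{-1}=HAB^{-1}AH\preceq\ee\pi\pi^\top$. Hence $\ef\le\tr V^{-1}\le1$. For impulse experiments $x$ is uniform on the standard basis, so that $A=H^{-1}/n$, $B=I/n$ and $V=nI$.
\end{proof}

Thus $\ef$ is the D-efficiency: $L$ observations give a confidence ellipsoid of the same asymptotic volume as $\ef L$ observations from impulse experiments.

We now turn to random inputs. An \emph{input law} is a nondegenerate distribution $\nu$ on $[0,\infty)$ with finite second moment. For $u$ with law $\nu$ put
\[
\mu=\ee u,\qquad p=\frac{(\ee u)^2}{\ee u^2}\in(0,1).
\]
We call $p$ the \emph{duty cycle}, and we say that $\nu$ is \emph{on--off} if it is carried by $\{0,b\}$ for some $b>0$. By the Cauchy--Schwarz inequality,
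\begin{equation}\label{eq:atom}
\pp(u=0)\le1-p,\quad\text{with equality if and only if $\nu$ is on--off.}
\end{equation}

Let the $U_{ij}$ be i.i.d.\ with law $\nu$. A finite value of $N$ will refer to the regime with $N$ fixed and $m\to\infty$. The value $N=\infty$ will refer to $N\to\infty$, with $m$ fixed or growing. Let $\tau=i\wedge q$ with $i$ uniform on $\{0,\ldots,N\}$, and $\tau=q$ if $N=\infty$. Put
\[
x_k=u_k\one\{k\le\tau\},\qquad w_k=\pp(\tau\ge k)=1-\frac{k}{N+1},\qquad W=\diag(w),
\]
where $u_0,\ldots,u_q$ are i.i.d.\ with law $\nu$ and independent of $\tau$. Then
\begin{equation}\label{eq:B}
B=\frac{\mu^2}{p}W^{1/2}CW^{1/2},\qquad C=(1-p)I+pK,
\end{equation}
where $K$ is the Gram matrix of the variables $\one\{\tau\ge k\}/\sqrt{w_k}$.

Condition~\ref{cond:lln} holds with this $x$ by the law of large numbers. Indeed, the regressors with $i\ge q$ form $n$ i.i.d.\ families, according to $i$ modulo $n$. Those with a given $i<q$ are i.i.d.\ in $j$, and their contribution is negligible in mean if $N\to\infty$.

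We denote the efficiency by $\ef_N(h,\nu)$, and by $\ef_N(h,p)$ when $\nu$ is on--off with duty cycle $p$.

\begin{problem}\label{problem}
Find the $N$ and $\nu$ that maximize $\inf_h\ef_N(h,\nu)$. For $N=\infty$, determine how much can be gained if $\nu$ may depend on $h$.
\end{problem}

It is convenient to work with the normalized Hessian
\[
G=\mu^{-1}H^{1/2}AH^{1/2}.
\]
By~\eqref{eq:B},
\begin{equation}\label{eq:eff}
\ef_N(h,\nu)=np\left(\frac{(\det G)^2}{\det W\,\det C}\right)^{1/n}.
\end{equation}
Since $K\succeq0$ has trace $n$, we have $\det(I+zK)\ge1+zn$ for $z>0$. With $z=p/(1-p)$ this gives
\begin{equation}\label{eq:C}
\det C\ge(1-p)^q(1+qp).
\end{equation}
Equality holds for $N=\infty$, where $K$ has rank one.

\section{The Hessian}\label{sec:hessian}

We first vary the input law for a given system.

\begin{theorem}\label{thm:onoff}
Let $\bar\nu$ be the on--off law with the same mean and variance as $\nu$, and let $\bar A$, $\bar B$ be its matrices. For all $h$ and $N$ one has $A\preceq\bar A$ and $B=\bar B$. In particular $\ef_N(h,\nu)\le\ef_N(h,p)$.
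\end{theorem}

\begin{proof}
Let $\bar u$ equal $b=\mu/p$ with probability $p$, and zero otherwise. It has the same first two moments as $u$, so $B=\bar B$. For $\beta>0$ the function
\[
P(z)=\frac1{z+\beta}\left(1+\frac{z(z-b)^2}{\beta(b+\beta)^2}\right)
\]
is a quadratic polynomial, because the second factor vanishes at $z=-\beta$. It dominates $1/(z+\beta)$ on $[0,\infty)$, with equality at $0$ and $b$. Hence
\begin{equation}\label{eq:resolvent}
\ee\frac1{u+\beta}\le\ee P(u)=\ee P(\bar u)=\ee\frac1{\bar u+\beta}.
\end{equation}
Fix $y\in\rr^n$, so that $y^\top Ay=\ee[(y^\top x)^2/h^\top x]$. Condition on $\tau$ and on all inputs except $z=u_k$. If $k>\tau$, the integrand does not depend on $z$. Otherwise it has the form
\[
\frac{(y_kz+c)^2}{h_k(z+\beta)},\qquad\beta\ge0.
\]
If $\beta=0$, then $c=0$ and this function is linear in $z$. If $\beta>0$, it is an affine function plus $(c-y_k\beta)^2/(h_k(z+\beta))$. By~\eqref{eq:resolvent}, in no case does the expectation decrease when $u_k$ is replaced with an independent copy of $\bar u$. We make this replacement for $k=0,\ldots,q$ in turn.
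\end{proof}

\begin{remark}
The conclusion is not tied to the determinant. Let $\Sigma=A^{-1}BA^{-1}$ and $M=B^{1/2}A^{-1}B^{1/2}$. No eigenvalue of $M$ increases on passing to $\bar\nu$. The same then holds for $\tr(B\Sigma)=\tr M^2$ and $\tr(A\Sigma)=\tr M$, which measure the squared output error and the excess divergence of the fitted system. If the outputs are instead conditionally independent Poisson variables with means $h^\top x_\iota$, then $A$ is the Fisher information per observation, and $\bar\nu$ maximizes it as a matrix.
\end{remark}

Next we vary the system. For an on--off law let $R=\{k:x_k>0\}$ be the set of active lags. Then
\begin{equation}\label{eq:Gv}
G=\frac1p\,\ee vv^\top,\qquad v_k=\one\{k\in R\}\Bigl(h_k\Big/\sum_{l\in R}h_l\Bigr)^{1/2}.
\end{equation}
The vector $v$ has length one unless $R$ is empty, and the law of its support $R$ does not depend on $h$. These two facts suffice to control the spectrum.

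\begin{lemma}\label{lemma:hit}
Let $R$ be any random subset of $\{0,\ldots,q\}$, and $v$ a random vector with $|v|\le1$ that vanishes outside $R$. For $1\le r\le n$, the sum of the $r$ largest eigenvalues of $\ee vv^\top$ is at most
\[
\max_{|J|=r}\pp(R\cap J\ne\emptyset).
\]
\end{lemma}

\begin{proof}
Let the columns of $Q\in\rr^{n\times r}$ be orthonormal eigenvectors for these eigenvalues, whose sum is then $\ee|Q^\top v|^2$. Write $Q_J$ for the submatrix with rows in $J$. By the Cauchy--Binet formula the numbers $d_J=(\det Q_J)^2$, $|J|=r$, sum to one. For each realization of $(R,v)$ the same formula gives
\[
\sum_{J\cap R=\emptyset}d_J=\det(Q_{R^c}^\top Q_{R^c})=\det(I-Q_R^\top Q_R).
\]
The eigenvalues of $I-Q_R^\top Q_R$ lie in $[0,1]$, so its determinant is at most its smallest eigenvalue $1-\|Q_R\|^2$, where $\|\cdot\|$ is the operator norm. Since $v$ vanishes outside $R$, we also have $|Q^\top v|\le\|Q_R\|$. Therefore
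\[
|Q^\top v|^2\le\sum_Jd_J\one\{R\cap J\ne\emptyset\},
\]
and it remains to take expectations.
\end{proof}

\begin{theorem}\label{thm:major}
Let $\lambda_0\ge\cdots\ge\lambda_q$ be the eigenvalues of $G$. For all $h$, $\nu$ and $N$,
\begin{equation}\label{eq:major}
\sum_{k=0}^r\lambda_k\le\sum_{k=0}^rw_k(1-p)^k,\qquad r=0,\ldots,q.
\end{equation}
If $\nu$ is on--off, equality holds for $r=q$, and
\begin{equation}\label{eq:lower}
\det G\ge(1-p)^{qn/2}\det W,\qquad G\succeq(1-p)^qW.
\end{equation}
For any $\nu$, if $h_k=\varepsilon^k$ and $\varepsilon\downarrow0$, then
\begin{equation}\label{eq:lex}
G\to\diag\bigl(w_k\,\pp(u=0)^k\bigr),
\end{equation}
where $0^0=1$. For on--off laws all the bounds are therefore sharp.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:onoff} it suffices to prove~\eqref{eq:major} for on--off laws. Let $J=\{j_0<\cdots<j_r\}$. Splitting according to the smallest element of $R\cap J$, we find
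\[
\pp(R\cap J\ne\emptyset)=\sum_{k=0}^rw_{j_k}\,p(1-p)^k\le p\sum_{k=0}^rw_k(1-p)^k.
\]
Now~\eqref{eq:major} follows from~\eqref{eq:Gv} and Lemma~\ref{lemma:hit}. For $r=q$ there is equality, since $p\tr G=\pp(R\ne\emptyset)$. Thus $(\lambda_k)$ is majorized by $(w_k(1-p)^k)$. The product of the coordinates is Schur concave on $\rr^n_+$, see~\cite{moa2011}, which gives the first bound in~\eqref{eq:lower}. For the second, retain in~\eqref{eq:Gv} only the events $R=\{k\}$, which have probability at least $w_kp(1-p)^q$.

For an arbitrary law, $G_{kl}=\mu^{-1}\ee\sqrt{x_kx_l\pi_k\pi_l}$ with $\pi=Hx/(h^\top x)$. If $h_k=\varepsilon^k$ and $x\neq0$, then $\pi$ tends to the point mass at the first nonzero coordinate of $x$. Dominated convergence gives~\eqref{eq:lex}.
\end{proof}

\begin{remark}
Let $R$ be a uniformly chosen pair, with $v$ as in~\eqref{eq:Gv}. The diagonal of $\binom n2\ee vv^\top$ then consists of the expected scores $\sum_{l\ne k}h_k/(h_k+h_l)$ in a Bradley--Terry tournament. By Landau's inequalities~\cite{landau1953} these are majorized by $(q,q-1,\ldots,0)$. Lemma~\ref{lemma:hit} gives the stronger statement that the eigenvalues are majorized by the same vector.
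\end{remark}

We record a consequence for $N=\infty$. In that case $Ah=\ee x=(\mu,\ldots,\mu)^\top$, so $(\sqrt{h_k})$ is an eigenvector of $G$ with eigenvalue $1$. Hence~\eqref{eq:major} gives, for every input law,
\begin{equation}\label{eq:a}
\lambda_0=1,\qquad\frac1q\sum_{k=1}^q\lambda_k\le a(p):=\frac{(1-p)\bigl(1-(1-p)^q\bigr)}{qp}.
\end{equation}

\section{The algorithm}\label{sec:alg}

Put $\alpha_k=\sum_\iota x_{\iota k}$. The algorithm of~\cite{fs2019} starts from a strictly positive $g^0$ and iterates $g^{t+1}=\Psi(g^t)$, where
\[
\Psi_k(g)=\frac{g_k}{\alpha_k}\sum_\iota\frac{Y_\iota x_{\iota k}}{g^\top x_\iota}
=g_k-\frac{g_k}{\alpha_k}\frac{\partial F}{\partial g_k}(g).
\]
Its \emph{local rate} is the spectral radius of the Jacobian of $\Psi$ at $\hat h$. For global statements we use $D(g)=\sum_k\alpha_k\ii(\hat h_k\|g_k)$.

\begin{theorem}\label{thm:alg}
The local rate converges in probability to
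\[
\varrho=1-\lambda_{\min}(W^{-1/2}GW^{-1/2}).
\]
Among the laws with duty cycle $p$, the on--off law minimizes $\varrho$. Moreover:
\begin{enumerate}
\item[(i)] If $N=\infty$, then $\varrho\ge1-a(p)\ge1-\frac{1-p}{qp}$ for all $h$ and $\nu$.
\item[(ii)] If $\nu$ is on--off, then $\varrho\le1-(1-p)^q$ for all $h$ and $N$. For each $\varepsilon>0$, with probability tending to one,
\[
D(g^t)\le\bigl(1-(1-p)^q+\varepsilon\bigr)^tD(g^0)
\]
holds for all $t\geq 0$ and all strictly positive $g^0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event that $\hat h$ is interior, whose probability tends to one. Then $\nabla F(\hat h)=0$, and the Jacobian is $I-\diag(\hat h_k/\alpha_k)\nabla^2F(\hat h)$. By Proposition~\ref{prop:clt} it converges to $I-\mu^{-1}W^{-1}HA$. The matrix $\mu^{-1}W^{-1}HA$ has nonnegative entries, fixes the positive vector $h$, and is similar to the positive definite matrix $W^{-1/2}GW^{-1/2}$. Its eigenvalues thus lie in $(0,1]$, which gives the formula for $\varrho$. The other assertions on $\varrho$ follow from Theorem~\ref{thm:onoff}, \eqref{eq:a} and~\eqref{eq:lower}.

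For the global bound we start from an inequality that goes back to~\cite{ct1984,vsk1985}. Omit the zero regressors and put $\omega_\iota=Y_\iota/\hat h^\top x_\iota$. Stationarity of $\hat h$ reads $\sum_\iota\omega_\iota x_{\iota k}=\alpha_k$, so by Jensen's inequality
\[
\log\frac{\Psi_k(g)}{g_k}\ge\sum_\iota\frac{\omega_\iota x_{\iota k}}{\alpha_k}\log\frac{\hat h^\top x_\iota}{g^\top x_\iota}.
\]
Multiply by $\alpha_k\hat h_k$ and sum over $k$. Since $\sum_k\alpha_kg_k=\sum_\iota\omega_\iota g^\top x_\iota$ and $\sum_k\alpha_k\Psi_k(g)=\sum_\iota\omega_\iota\hat h^\top x_\iota$, the result is
\[
D(g)-D(\Psi(g))\ge\sum_\iota\omega_\iota\,\ii(\hat h^\top x_\iota\|g^\top x_\iota).
\]
Let $O_k$ be the set of observations in which $k$ is the only active lag. Retaining only these sets, we bound the right hand side from below by $(\min_k\gamma_k)D(g)$, where
\[
\gamma_k=\frac{h_k}{\hat h_k\alpha_k}\sum_{\iota\in O_k}\delta_\iota x_{\iota k}.
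\]
The $\gamma_k$ do not depend on $g$. They converge in probability to $\pp(R=\{k\}\mid k\in R)$, which is at least $(1-p)^q$.
\end{proof}

For a fixed input law and a long record, the slowest mode of the algorithm thus needs a number of iterations at least proportional to $q$ for each digit of accuracy. For on--off inputs with $p$ of order $1/q$, a bounded number suffices.

\section{Statistics}\label{sec:stats}

We now solve Problem~\ref{problem}. Statements with $q\to\infty$ concern the efficiencies defined above, so the limit in the sample size is always taken first.

\subsection{Guaranteed efficiency, $N$ fixed or $N\to\infty$}

Define
\[
\ef^-(p)=np\,(1-p)^{q^2/n}(1+qp)^{-1/n},\qquad p_q=\frac{2}{1+\sqrt{1+4q^2}}.
\]

\begin{theorem}\label{thm:maximin}
For every $q\ge1$, every $N$ and every input law,
\[
\inf_h\ef_N(h,\nu)\le\ef^-(p),
\]
with equality if and only if $N=\infty$ and $\nu$ is on--off. The left hand side is maximal exactly when $N=\infty$ and $\nu$ is on--off with duty cycle $p_q$. The maximum $\ef^-(p_q)$ exceeds $1/e$, and it tends to $1/e$ as $q\to\infty$.
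\end{theorem}

\begin{proof}
By~\eqref{eq:eff} and~\eqref{eq:lex},
\begin{equation}\label{eq:worst}
\inf_h\ef_N(h,\nu)\le np\,\pp(u=0)^q\left(\frac{\det W}{\det C}\right)^{1/n}.
\end{equation}
For on--off laws this is an equality, by~\eqref{eq:lower}. Now apply~\eqref{eq:atom}, \eqref{eq:C} and $\det W\le1$. The last inequality is strict unless $N=\infty$, and the first assertion follows.

Differentiation gives
\[
\frac{d}{dp}\log\ef^-(p)=\frac{1-p-q^2p^2}{p(1-p)(1+qp)}.
\]
So $\ef^-$ increases strictly up to $p_q$ and decreases strictly afterwards. Since $(q/n)^q>1/e$ and $1+q/n<e$, we have
\[
\ef^-(p_q)\ge\ef^-(1/n)>e^{-q/n}e^{-1/n}=1/e.
\]
Finally $np_q\to1$, which gives the limit.
\end{proof}

\begin{remark}
By~\eqref{eq:worst}, a law without an atom at zero has guaranteed efficiency zero. The optimal design is also good for the algorithm. Indeed $1-p_q=(qp_q)^2$ and $-\log(qp_q)=\operatorname{arsinh}\frac1{2q}<\frac1{2q}$, so that $(1-p_q)^q>1/e$. By Theorem~\ref{thm:alg}, for every $q$ and $h$, with probability tending to one,
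\[
D(g^t)\le(1-1/e)^tD(g^0)\quad\text{for all $t$ and all strictly positive $g^0$.}
\]
\end{remark}

\subsection{Largest efficiency, $N\to\infty$}

Let $s_1=1.2564\ldots$ be the positive root of $e^s=1+2s$, and put
\[
\kappa=\max_{s>0}\frac{(1-e^{-s})^2}{s}=\frac{(1-e^{-s_1})^2}{s_1}=0.4072\ldots
\]
With $a(p)$ as in~\eqref{eq:a}, define
\[
c(p)=\frac{p\,a(p)^2}{1-p},\qquad
\ef^+(p)=\Bigl(\frac{np}{1+qp}\Bigr)^{1/n}\bigl(nc(p)\bigr)^{q/n}.
\]

\begin{theorem}\label{thm:upper}
For all $q\ge1$, $h$ and $\nu$,
\begin{equation}\label{eq:upper}
\ef_\infty(h,\nu)\le\ef^+(p)\le\left(\frac nq\min\Bigl\{\kappa,\frac{1-p}{qp}\Bigr\}\right)^{q/n}.
\end{equation}
The first inequality is an equality when $\nu$ is on--off and $h$ has equal components. As $q\to\infty$, $\sup_{h,\nu}\ef_\infty(h,\nu)\to\kappa$, whereas $\sup_h\ef_\infty(h,\nu)=O(1/q)$ for each fixed $\nu$.
\end{theorem}

\begin{proof}
From~\eqref{eq:a} and the inequality of the means, $\det G\le a(p)^q$. Substituting in~\eqref{eq:eff}, with $W=I$ and equality in~\eqref{eq:C}, gives the first inequality. If $\nu$ is on--off, \eqref{eq:a} is an equality. If also $h$ has equal components, $G$ is invariant under permutations of the coordinates, so that $\lambda_1=\cdots=\lambda_q=a(p)$.

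For the second inequality note that $np\le1+qp$ and
\[
qc(p)=\frac{1-p}{qp}\bigl(1-(1-p)^q\bigr)^2\le\frac{1-p}{qp}.
\]
Write $1-p=e^{-s/q}$. Then $p/(1-p)\ge s/q$, and hence also $qc(p)\le(1-e^{-s})^2/s\le\kappa$. The last assertions follow from~\eqref{eq:upper} and $\ef^+(s_1/n)\to\kappa$.
\end{proof}

\begin{remark}
For fixed $m$, the setting of~\cite{fs2019} allows the experiments to have different input laws. The bound $\ef\le(n\kappa/q)^{q/n}$ persists. Let the laws have means $\mu_j$, variances $\beta_j$ and duty cycles $p_j$, and write $\langle\cdot\rangle$ for the average over $j$. The matrices $A$ and $B$ are now averages. Thus $H^{1/2}AH^{1/2}$ has the eigenvalue $\langle\mu_j\rangle$, and by~\eqref{eq:a} the mean of its other eigenvalues is at most
\[
\langle\mu_ja(p_j)\rangle=\bigl\langle(\beta_jc(p_j))^{1/2}\bigr\rangle\le(\kappa\langle\beta_j\rangle/q)^{1/2}.
\]
Since $\det B=\langle\beta_j\rangle^q\langle\beta_j+n\mu_j^2\rangle$, we obtain $\det V^{-1}\le n^{-1}(\kappa/q)^q$, as required.
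\end{remark}

\begin{example}
The loss in Theorem~\ref{thm:upper} cannot be seen from the second moments of the input. Let $q\ge2$, $p=1/q$, $m=q^2$ and $N\to\infty$. Give one experiment the constant input $1$, and the others a unit impulse at every multiple of $n$. Then $x$ equals $(1,\ldots,1)^\top$ with probability $p^2$, and each standard basis vector with probability $p(1-p)$. Its coordinates are pairwise independent Bernoulli variables, so $B$ is the same as for the i.i.d.\ on--off input. But $H^{1/2}AH^{1/2}\succeq p(1-p)I$ and $\det B\le p^n$. Hence $\ef\ge np(1-p)^2$, which tends to $1$ as $q\to\infty$.
\end{example}

\subsection{One input for all systems, $q\to\infty$}

Let $\ef^*(h)=\sup_\nu\ef_\infty(h,\nu)$ be the efficiency available to an experimenter who chooses the input law knowing $h$. By Theorems~\ref{thm:maximin} and~\ref{thm:upper}, the duty cycle $p_q$ asymptotically secures at least the fraction $1/(e\kappa)=0.903\ldots$ of it. We now determine the best fraction that a single law can secure.

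Put
\[
\ell_-(s)=\log s-s,\qquad\ell_+(s)=\log\frac{(1-e^{-s})^2}{s}.
\]
These functions are strictly unimodal, with maxima at $1$ and $s_1$ respectively. So there is a unique $s_0\in(1,s_1)$ with
\begin{equation}\label{eq:d}
\ell_-(1)-\ell_-(s_0)=\ell_+(s_1)-\ell_+(s_0)=:d.
\end{equation}
Equivalently, $2\sinh(s_0/2)=s_0\sqrt{e\kappa}$, which gives $s_0=1.110\ldots$

\begin{theorem}\label{thm:universal}
One has
\[
\lim_{q\to\infty}\ \sup_\nu\ \inf_h\frac{\ef_\infty(h,\nu)}{\ef^*(h)}=e^{-d}=s_0e^{1-s_0}=0.9943\ldots,
\]
and the limit is attained by the on--off laws with duty cycle $s_0/n$.
\end{theorem}

The proof uses the following lemma, which bounds the dependence of the efficiency on the duty cycle uniformly over all systems.

\begin{lemma}\label{lemma:slope}
For every $q$ and $h$ there is a smooth function $\ell_h$ on $(0,\infty)$ with
\begin{equation}\label{eq:slope}
\ell_-'\le\ell_h'\le\ell_+',
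\end{equation}
such that, as $q\to\infty$, uniformly in $h$ and in $0<s\le4$,
\begin{equation}\label{eq:approx}
\log\ef_\infty(h,s/n)=\ell_h(s)+O(1/n).
\end{equation}
If $h$ has equal components, then $\ell_h=\ell_+$.
\end{lemma}

\begin{proof}
Let $\zeta_k$ be exponential with rate $h_k$, independent of the inputs. Put
\[
\Phi(t)=\frac1n\sum_{l=0}^q(1-e^{-h_lt}),\qquad X_k=\Phi(\zeta_k),\qquad f_k(s)=\ee e^{-sX_k},
\]
and define
\[
\ell_h(s)=\log s+\frac2n\sum_{k=0}^q\log f_k(s).
\]
The average of the laws of the $\zeta_k$ has the continuous distribution function $\Phi$. Therefore the average of the laws of the $X_k$ is uniform on $[0,1]$, and
\begin{equation}\label{eq:unif}
\frac1n\sum_k\ee X_k=\frac12,\qquad\frac1n\sum_kf_k(s)=f(s):=\frac{1-e^{-s}}s.
\end{equation}
If $h$ has equal components, all $f_k$ equal $f$, so $\ell_h=\ell_+$.

We prove~\eqref{eq:slope}. Let $\chi_k=-f_k'/f_k$, so that $\ell_h'=1/s-\frac2n\sum_k\chi_k$. Since $\log f_k$ is convex, $\chi_k(s)\le\chi_k(0)=\ee X_k$. By~\eqref{eq:unif} this gives $\ell_h'\ge1/s-1=\ell_-'$.

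For the other inequality keep $s$ and the increasing function $\Phi$ fixed, and regard $f_k$ and $\chi_k$ as functions of the rate $\theta=h_k$. The first is increasing in $\theta$. The second is the mean of $\Phi(t)$ under the density proportional to $e^{-\theta t-s\Phi(t)}$ on $(0,\infty)$. Its derivative in $\theta$ is minus the covariance of $t$ and $\Phi(t)$ under that density, and is thus nonpositive. The sequences $(f_k)$ and $(\chi_k)$ are therefore oppositely ordered, and Chebyshev's sum inequality gives
\[
-f'=\frac1n\sum_kf_k\chi_k\le f\cdot\frac1n\sum_k\chi_k.
\]
Hence $\ell_h'\le1/s+2f'/f=\ell_+'$.

We turn to~\eqref{eq:approx}. Let $p=s/n$ with $s\le4$ and $n\ge8$, and scale the inputs to take the values $0$ and $1$. All implied constants below are absolute. By~\eqref{eq:Gv},
\[
G_{kk}=\ee\frac{h_k}{h_k+\sum_{l\ne k}h_lu_l}
=\ee e^{-\zeta_k\sum_{l\ne k}h_lu_l}
=\ee\prod_{l\ne k}\bigl(1-p(1-e^{-h_l\zeta_k})\bigr).
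\]
The logarithm of the product is $-sX_k+O(p+np^2)$. Consequently
\begin{equation}\label{eq:diag}
\log G_{kk}=\log f_k(s)+O(1/n).
\end{equation}
Write $G=\Delta+\Omega$, with $\Delta$ the diagonal part. For $k\ne l$ we have $0\le v_kv_l\le\frac12\one\{k,l\in R\}$, so $0\le G_{kl}\le p/2$ and $\tr\Omega^2\le s^2/4\le4$. By~\eqref{eq:lower}, $\Delta+t\Omega\succeq(1-p)^qI$ for $0\le t\le1$. The function $t\mapsto\log\det(\Delta+t\Omega)$ has derivative $\tr(\Delta^{-1}\Omega)=0$ at $t=0$. Its second derivative is at most $(1-p)^{-2q}\tr\Omega^2=O(1)$ in absolute value. Together with~\eqref{eq:diag} this gives
\[
\log\det G=\sum_k\log f_k(s)+O(1).
\]
Finally $W=I$ and $\log\det C=q\log(1-p)+\log(1+qp)=O(1)$. Substitution in~\eqref{eq:eff} yields~\eqref{eq:approx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
By Theorem~\ref{thm:onoff}, both the supremum in the statement and the one defining $\ef^*(h)$ may be restricted to on--off laws. Write their duty cycle as $s/n$. By Theorem~\ref{thm:maximin}, $\ef^*(h)>1/e$ for all $h$. For $s>4$, \eqref{eq:upper} bounds the efficiency by $(n^2/(4q^2))^{q/n}$, which tends to $1/4<1/e$. For large $q$, the supremum defining $\ef^*(h)$ may thus be restricted to $s\le4$.

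Integrating~\eqref{eq:slope} and using~\eqref{eq:d}, we obtain
\begin{align*}
\ell_h(s)-\ell_h(s_0)&\le\ell_-(s)-\ell_-(s_0)\le d\qquad\text{for }s\le s_0,\\
\ell_h(s)-\ell_h(s_0)&\le\ell_+(s)-\ell_+(s_0)\le d\qquad\text{for }s\ge s_0.
\end{align*}
By~\eqref{eq:approx}, $\ef_\infty(h,s_0/n)\ge e^{-d-O(1/n)}\ef^*(h)$, uniformly in $h$.

Conversely, consider any duty cycle $s/n$. If $s\le s_0$, take $h$ with equal components and compare with the duty cycle $s_1/n$. The lemma gives
\[
\frac{\ef_\infty(h,s/n)}{\ef^*(h)}\le e^{\ell_+(s)-\ell_+(s_1)+O(1/n)}\le e^{-d+O(1/n)}.
\]
If $s\ge s_0$, use $\ef^*(h)>1/e$ and Theorem~\ref{thm:maximin}. For large $q$ we have $s_0/n>p_q$, and $\ef^-$ decreases beyond $p_q$. Hence
\[
\inf_h\frac{\ef_\infty(h,s/n)}{\ef^*(h)}\le e\,\ef^-(s/n)\le e\,\ef^-(s_0/n).
\]
The last expression does not depend on $s$ and tends to $s_0e^{1-s_0}=e^{-d}$.
\end{proof}

\section{Numerical examples}\label{sec:num}

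The values in this section are rounded evaluations of the formulas above. For the design of Theorem~\ref{thm:maximin} they are as follows.

\begin{center}
\begin{tabular}{l|cccc}
order $q$ & 1 & 2 & 5 & 20\\ \hline
duty cycle $p_q$ & 0.618 & 0.390 & 0.181 & 0.049\\
guaranteed efficiency $\ef^-(p_q)$ & 0.601 & 0.499 & 0.424 & 0.383\\
rate bound $1-(1-p_q)^q$ & 0.618 & 0.628 & 0.632 & 0.632
\end{tabular}
\end{center}

The experiments in~\cite{fs2019} have $q=5$ and inputs uniform on $(0.1,10)$, for which $p=0.757$. On long records their efficiency is at most $\ef^+(p)=0.117$, and the limiting local rate is at least $1-a(p)=0.936$. For every system of that order, the uniform input therefore needs asymptotically at least $3.6$ times as many observations as the optimal on--off input for the same confidence volume. The slowest mode of the algorithm needs more than $34$ iterations per decimal digit with the uniform input, against at most about $5$ with the on--off input.

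\section{Conclusions}

We studied the choice of an i.i.d.\ input for the minimum I-divergence estimator of a nonnegative moving average under purely multiplicative noise. On--off inputs are optimal for every system. For each order we found the unique design with the largest guaranteed efficiency, and showed that it gives a global linear rate for the alternating minimization algorithm. For long records and large orders, the best i.i.d.\ input needs between $1/\kappa\approx2.46$ and $e\approx2.72$ times as many observations as impulse experiments. In that limit, knowing the system in advance saves less than $0.6\%$ of the observations compared with one fixed on--off design.

\end{document}
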